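# The Sample Complexity of Domain Adaptation for Multiclass Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation bounds control target error by source error, a divergence, and an adaptability term. We determine how much data a multiclass learner needs to attain such a bound. Unlike in the binary case, learnability is not enough: there is a learnable class on which every algorithm fails even when all three terms are zero. With known feature distributions, a class can attain the bound if and only if its DS dimension $d_{DS}$ is finite. Finite samples suffice uniformly over its subclasses if and only if its graph dimension $d_G$ is finite. Writing $d_N$ for the Natarajan dimension, the optimal worst-case number of labels at accuracy $\varepsilon$ is

$$\widetilde\Theta\Big(\frac{d_{DS}}{\varepsilon}+\min\Big\{\frac{\sqrt{d_Nd_G}}{\varepsilon},\ \frac{d_N}{\varepsilon^{3/2}}\Big\}\Big).$$

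A Gibbs predictor attains this with $O(d_G/\varepsilon^2)$ unlabeled points, and a source sample of that order is necessary in the worst case.

## 1 Introduction

The standard theory of unsupervised domain adaptation promises small target error when source error, divergence, and adaptability are all small (Ben-David et al., 2010a). For binary learners, the promise is easy to keep: one minimizes empirical risk, and the VC dimension controls the required sample size. Sicilia et al. (2022) extend the underlying inequality to multiclass learners and Gibbs predictors. They also argue that sample complexity is a neglected part of adaptation theory, and their experiments suggest that good solutions may need large unlabeled samples. An upper bound alone, however, cannot show that any of this data is necessary.

In this paper, we determine what is necessary. We first show that the promise can fail for a PAC learnable multiclass class (Thm. 2). We then give an algorithm which attains the model-dependent bound of Sicilia et al., optimized over the class and with its constants unchanged (Thm. 3). Its number of labels stays bounded as the number of classes grows, because the cost of many classes can be paid in unlabeled data. Lower bounds that hold for every class (Thm. 4) turn this into a characterization (Cor. 1). Lastly, we show that the rates are optimal up to logarithms (Thm. 5). In particular, the geometric mean of the Natarajan and graph dimensions is intrinsic to the problem.

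The main obstacle is that the learner cannot minimize the bound it wants to attain. With so few labels, finding a member of the class with near-optimal source risk can be impossible. We instead control disagreement with the best joint hypothesis directly, through a new information inequality (Lemma 2).

## 2 Background

### 2.1 Notation and Assumptions

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\ge2$. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. No bound depends on their sizes. For a distribution $\mathbb D$ over $\mathcal X\times\mathcal Y$, set

$$\mathbf R_{\mathbb D}(h)=\Pr(h(X)\ne Y),\qquad \mathrm{dis}_{\mathbb D}(h,f)=\Pr(h(X)\ne f(X)).$$

A Gibbs predictor $\mathbb Q$ is a distribution over functions, and both quantities extend to it by averaging. For a source $\mathbb S$ and a target $\mathbb T$, define

$$\mathbf d_{h\Delta\mathcal H}=\sup_{f\in\mathcal H}|\mathrm{dis}_{\mathbb S}(h,f)-\mathrm{dis}_{\mathbb T}(h,f)|,\qquad \mathbf d_{\mathcal H\Delta\mathcal H}=\sup_{h\in\mathcal H}\mathbf d_{h\Delta\mathcal H},\qquad \lambda=\inf_{f\in\mathcal H}\{\mathbf R_{\mathbb S}(f)+\mathbf R_{\mathbb T}(f)\}.$$

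An algorithm receives $n$ labeled source examples, $u$ unlabeled source points, and $m$ unlabeled target points, all independent. With *known marginals*, it receives $\mathbb S_X$ and $\mathbb T_X$ in place of the unlabeled points.

We use three standard dimensions. Each is the largest size of a set $V\subseteq\mathcal X$ with the stated property.

- **Natarajan, $d_N$.** There are two labels for each point of $V$ such that $\mathcal H$ realizes every choice among them.
- **DS, $d_{DS}$.** The restriction of $\mathcal H$ to $V$ contains a *pseudo-cube*. This is a finite nonempty set in which each member has, for each coordinate, a neighbor differing in that coordinate alone.
- **Graph, $d_G$.** There is a labeling $y_0$ of $V$ such that every subset of $V$ equals $\{x\in V:h(x)=y_0(x)\}$ for some $h\in\mathcal H$.

They satisfy $1\le d_N\le d_{DS}\le d_G\le\log_2|\mathcal H|$ and coincide for binary classes (Daniely and Shalev-Shwartz, 2014). A class is PAC learnable exactly when $d_{DS}<\infty$ (Brukhim et al., 2022).

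Projecting a pseudo-cube gives a pseudo-cube, as does taking the *slice* of members with a given value in one coordinate. By induction, a $k$-dimensional pseudo-cube has at least $2^k$ members.

The notation $\widetilde O$ hides polylogarithmic factors in $d_{DS}$, $1/\varepsilon$, and $1/\delta$, but none in $d_G$ or $|\mathcal Y|$.

### 2.2 Some Existing Adaptation Bounds

**Theorem 1** (Ben-David et al., 2010a; Sicilia et al., 2022, Lemma 2). *Every $h\in\mathcal H$ satisfies $\mathbf R_{\mathbb T}(h)\le\mathbf R_{\mathbb S}(h)+\mathbf d_{h\Delta\mathcal H}+\lambda$.*

Optimizing over $h$ gives a model-dependent and a model-independent benchmark:

$$\mathbf B=\inf_{h\in\mathcal H}\{\mathbf R_{\mathbb S}(h)+\mathbf d_{h\Delta\mathcal H}\}+\lambda\quad\le\quad\overline{\mathbf B}=\inf_{h\in\mathcal H}\mathbf R_{\mathbb S}(h)+\mathbf d_{\mathcal H\Delta\mathcal H}+\lambda .$$

An algorithm *attains* a benchmark at accuracy $\varepsilon$ if, for every $(\mathbb S,\mathbb T)$, its target risk is at most the benchmark plus $\varepsilon$ with probability at least $0.99$. Our upper bound attains $\mathbf B$. Our lower bounds concern the easier benchmark $\overline{\mathbf B}$ and allow arbitrary Gibbs predictors, including those outside $\mathcal H$. None of the three coefficients in $\overline{\mathbf B}$ can be lowered, even with infinite data (Appendix A.4.1).

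**Uniform Convergence.** Empirical risk minimization attains $\overline{\mathbf B}$ from $O(d_G/\varepsilon^2)$ labels. This gives nothing for learnable classes with $d_G=\infty$.

**Improper Learning.** Agnostic learning needs only $\widetilde\Theta(d_{DS}/\varepsilon+d_N/\varepsilon^2)$ labels (Cohen et al., 2025; Pabbaraju, 2026). The resulting predictor may lie outside $\mathcal H$, where $\mathbf d_{\mathcal H\Delta\mathcal H}$ does not control it.

**Rounding.** With a known marginal, an improper predictor can be replaced by its nearest member of $\mathcal H$ (Asilis et al., 2025). This handles noiseless problems. With noise, the argument doubles both source risks in $\overline{\mathbf B}$, leaving a gap that does not vanish with more data.

### 2.3 Other Related Works

Multiclass adaptation bounds based on margins and Rademacher complexity are given by Zhang et al. (2019, 2020). Germain et al. (2020) give PAC-Bayesian bounds for binary learners, and our Lemma 2 uses a joint-error term similar to theirs. Faster rates are known under localization (Wang and Mao, 2024) and under transfer and noise conditions (Hanneke and Kpotufe, 2019). The hardness results of Ben-David et al. (2010b) and Ben-David and Urner (2012) concern binary classes, for which Thm. 2 cannot occur.

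Chandrasekaran et al. (2024) study efficient testing of model-dependent divergence. For binary classes, Stavropoulos (2026) removes the source-risk term by learning a multiaccurate predictor. The divergence in that bound is evaluated at an improper predictor and can exceed $\mathbf d_{\mathcal H\Delta\mathcal H}$.

We borrow several tools. Labels that identify a hypothesis appear in Daniely and Shalev-Shwartz (2014) and Daniely et al. (2015). Lemma 1 follows Cohen et al. (2025). Comparing loss with information gain is due to Russo and Van Roy (2016), and Lemma 3 adapts the minimax method of Lattimore and György (2021) and Foster et al. (2022). The proof of Thm. 5 uses soft covering (Han and Verdú, 1993).

## 3 Proposed Bounds

All proofs are in Appendix A.

### 3.1 Learnability Does Not Imply Adaptation

**Theorem 2.** *There is a class with $d_{DS}=1$ such that the following holds for every algorithm and all finite $n,u,m$. On some problem with $\overline{\mathbf B}=0$, the algorithm has target risk at least $0.99$ with probability at least $0.99$.*

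In this example, one hypothesis labels both domains perfectly, and every pair of hypotheses disagrees at the same rate on both. The source is easy to learn with a predictor outside the class. Predicting on the target requires identifying the true member of the class.

### 3.2 An Adaptation Bound for Every Learnable Class

**Theorem 3.** *Let $d_{DS}<\infty$ and $\varepsilon,\delta\in(0,1/2)$. There is an algorithm which uses*

$$n=\widetilde O\Big(\frac{d_{DS}}{\varepsilon}+\min\Big\{\frac{\sqrt{d_Nd_G}}{\varepsilon},\ \frac{d_N}{\varepsilon^{3/2}}\Big\}\Big)$$

*labeled examples, together with either known marginals or $u=m=O((d_G+\ln(1/\delta))/\varepsilon^2)$ unlabeled points, and returns a Gibbs predictor $\mathbb Q$ over $\mathcal H$ with the following guarantee. For every $(\mathbb S,\mathbb T)$, with probability at least $1-\delta$,*

$$\mathbf R_{\mathbb T}(\mathbb Q)\le\inf_{h\in\mathcal H}\{\mathbf R_{\mathbb S}(h)+\mathbf d_{h\Delta\mathcal H}\}+\lambda+\varepsilon .$$

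*To attain $\overline{\mathbf B}$, one may take $m=0$.*

**Comparison to Existing Bounds.** No noise condition is assumed. With $C$ classes, $d_G=O(d_N\log C)$ (Ben-David et al., 1995). For DS dimension $d$, uniform convergence therefore asks for $O(d\log C/\varepsilon^2)$ labels. Thm. 3 asks for $\widetilde O\big((d/\varepsilon)\sqrt{\min\{\log C,1/\varepsilon\}}\big)$.

**Why Source Risk Cannot Be Minimized.** Let $z$ be uniform on $\{0,1\}^M$ with label $z_{i^*}$. For $c\in\{0,1\}$, let $h_{i,c}(z)=c$ when $z_i=c$, and otherwise let it return a label used by no other hypothesis. This class has $d_{DS}=1$. The two hypotheses with index $i^*$ have risk $1/2$, and all others have risk $3/4$. A near-optimal Gibbs predictor over the class thus identifies $i^*$, which takes $\Omega(\log M)$ labels even though the marginal is known. So Thm. 3 cannot be proved by applying Thm. 1 to its output.

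**Summary of Approach.** We first build a set of *proxies* of log-size $\widetilde O(d_N)$. Any fixed hypothesis has a proxy that is correct almost everywhere the hypothesis is correct. The unlabeled data tell us how much any two hypotheses disagree.

We then process the labels sequentially. In each round, either the current Gibbs predictor meets the benchmark, or the next label is informative. For any $\theta\in(0,1]$, Lemma 2 charges the excess risk to information about the proxies, with weight $1/\theta$, and to information about the hypotheses, with weight $\theta$. The second charge can also be replaced by $\theta^2$. Up to logarithms, the excess is

$$\frac{d_N}{\theta n}+\min\Big\{\frac{\theta d_G}{n},\ \theta^2\Big\},$$

and optimizing $\theta$ gives the theorem.

## 4 Lower Bounds

Below, $c,\varepsilon_0,k_0>0$ are absolute constants and $\varepsilon\le\varepsilon_0$.

### 4.1 Bounds for Every Class

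**Theorem 4.** *Let $\mathcal H$ be any class.*

*(a) If $d_{DS}\ge2$, attaining $\overline{\mathbf B}$ requires $n\ge c\,d_{DS}/\varepsilon$, even with known marginals.*

*(b) For every integer $k$ with $k_0\le k\le d_G$, some finite subclass requires $n+u+m\ge ck/\varepsilon$ to attain its own benchmark $\overline{\mathbf B}$, even on problems with $\lambda=0$.*

Part (a) is the usual supervised lower bound (Daniely and Shalev-Shwartz, 2014). Part (b) says that a large graph dimension always contains an obstruction to adaptation. Dimensions do not increase when passing to a subclass, so Thms. 3 and 4 give the following.

**Corollary 1.** *For either benchmark:*

*(i) With known marginals, $\mathcal H$ attains it at every accuracy from finitely many labels if and only if $d_{DS}<\infty$.*

*(ii) At every accuracy there are finite sample sizes that suffice for all subclasses of $\mathcal H$ if and only if $d_G<\infty$.*

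### 4.2 Optimality of the Rates

**Theorem 5.** *Fix integers $8\le k_N\le k_{DS}\le k_G$, and consider the finite classes with $d_N\le k_N$, $d_{DS}\le k_{DS}$, and $d_G\le k_G$.*

*(a) For one such class, even with known marginals, attaining $\overline{\mathbf B}$ requires*

$$n\ge c\Big(\frac{k_{DS}}{\varepsilon}+\min\Big\{\frac{\sqrt{k_Nk_G}}{\varepsilon\sqrt{\ln(1/\varepsilon)}},\ \frac{k_N}{\varepsilon^{3/2}}\Big\}\Big).$$

*(b) For one such class with $d_{DS}\le3$, attaining $\overline{\mathbf B}$ requires $n+u\ge c\,k_G/\varepsilon^2$, even when $\mathbb T_X$ is known.*

**Which Data Are Needed?** On the class in (b), $\widetilde O(\varepsilon^{-3/2})$ labels suffice however large $k_G$ is. Yet the total source sample must grow linearly in $k_G$, and unlabeled target data cannot replace it. Multiclass adaptation can therefore require arbitrarily more unlabeled source points than labels.

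## 5 Conclusion

We characterized when multiclass learners can attain the standard adaptation bound, and we found the optimal worst-case numbers of labeled and unlabeled source examples up to logarithms. Some questions remain open.

**Computation.** Our algorithm solves convex programs over exponentially large sets, and we make no claim of efficiency. An oracle-efficient version would be valuable.

**Individual Classes.** Thm. 5 is a worst-case statement for given dimensions, and Cor. 1(ii) concerns all subclasses at once. A particular class may need less data. We also have not determined the optimal target sample size for $\mathbf B$.

## References

- J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.
- S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
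- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010a.
- S. Ben-David, T. Lu, T. Luu, D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010b.
- S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373, 2024.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
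- A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- P. Germain, A. Habrard, F. Laviolette, E. Morvant. PAC-Bayes and domain adaptation. *Neurocomputing*, 2020.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Sicilia, K. Atwell, M. Alikhani, S. J. Hwang. PAC-Bayesian domain adaptation bounds for multiclass learners. *UAI*, 2022.
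- K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.
- Z. Wang, Y. Mao. On $f$-divergence principled domain adaptation: an improved framework. arXiv:2402.01887, 2024.
- Yuchen Zhang, T. Liu, M. Long, M. Jordan. Bridging theory and algorithm for domain adaptation. *ICML*, 2019.
- Yabin Zhang, B. Deng, H. Tang, L. Zhang, K. Jia. Unsupervised multi-class domain adaptation: theory, algorithms, and practice. arXiv:2002.08681, 2020.

## A Proofs

### A.1 Theorem 3

#### A.1.1 Notation

A *list* $L$ of size $\ell$ assigns at most $\ell$ labels to each point. The *truncation* $\bar h$ of $h$ equals $h(x)$ when $h(x)\in L(x)$, and equals a new symbol $\star$ otherwise. In risks and disagreements, $\star$ counts as different from everything, including itself. We write

$$\xi_{\mathbb D}(a,g)=\Pr(a(X)=Y\ne g(X))$$

for the error of $g$ as a proxy for $a$. We use two known results.

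**Fact 1** (Cohen et al., 2025, Subproblems 1 and 2, with the realizable bound of Pabbaraju, 2026). From $\widetilde O(d_{DS}/\varepsilon)$ examples of any distribution, one can compute a list $L$ of size $\widetilde O(d_{DS}/\varepsilon)$ with the following property. For each fixed $h\in\mathcal H$, with probability at least $1-\delta$, $\Pr(h(X)=Y\notin L(X))\le\varepsilon$.

**Fact 2** (Brukhim et al., 2022, Section 4). Fix a list $L$ of size $\ell$ and an integer $n_1$. There is a reconstruction map with the following property. Any sample of size at most $n_1$ that is realizable by $\mathcal H$ and has its labels in $L$ is labeled correctly by the reconstruction of some sequence of $r=O(d_N\ln(2\ell)\ln(2n_1))$ of its examples.

#### A.1.2 Lemmas

Lemma 1 is a standard compression argument. Lemma 2 is the central inequality, and Lemma 3 turns it into an algorithm.

**Lemma 1.** *From $\widetilde O(d_{DS}/\varepsilon)$ labeled examples, one can compute a list of size $\widetilde O(d_{DS}/\varepsilon)$ and a set $\mathcal G$ of functions with $\ln|\mathcal G|=\widetilde O(d_N)$ such that the following holds. For each fixed $h\in\mathcal H$, with probability at least $1-2\delta$, we have $\mathbf R_{\mathbb S}(\bar h)\le\mathbf R_{\mathbb S}(h)+\varepsilon$, and $\xi_{\mathbb S}(\bar h,g)\le\varepsilon$ for some $g\in\mathcal G$.*

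*Proof.* Fact 1 gives the list and the first inequality. Draw $n_1$ fresh examples. Let $\mathcal G$ contain the reconstructions of all sequences of at most $r$ of them, so $|\mathcal G|\le(n_1+1)^r$. By Fact 2, some $g\in\mathcal G$ is correct on every example on which $\bar h$ is correct.

For a fixed index sequence, the remaining examples are independent of its reconstruction. A union bound therefore shows that such a $g$ has $\xi_{\mathbb S}(\bar h,g)>\varepsilon$ with probability at most $(n_1+1)^re^{-\varepsilon(n_1-r)}$. This is at most $\delta$ for some $n_1=\widetilde O(d_N/\varepsilon)$. ∎

For finitely valued random variables $Y$ and $Z$, put $p_i=\Pr(Y=i)$ and let $P_{Z|i}$ be the law of $Z$ given $Y=i$. Define

$$J(Z)=\sum_{i,j}p_ip_j\big\|\sqrt{P_{Z|i}}-\sqrt{P_{Z|j}}\big\|_2^2 .$$

The norm is a Hellinger distance, so replacing $Z$ by a function of $Z$ cannot increase $J$.

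**Lemma 2.** *Let $Y,A,B,G,K$ be finitely valued random labels, where $Y$ never takes the value $\star$. Set*

$$E=\Pr(A=Y)+\Pr(B=Y)-1-\sum_{i\ne\star}\Pr(A=i)\Pr(B=i)$$

*and $\xi=\Pr(A=Y\ne G)+\Pr(B=Y\ne K)$. For every $\theta\in(0,1]$,*

$$E\le2\xi+\frac4\theta J(G,K)+\min\Big\{\frac{\theta^2}4,\ \theta J(A,B)\Big\}.$$

*Proof.* All indices below range over the support of $Y$. Put $\alpha_i=P_{A|i}(i)$, $\beta_i=P_{B|i}(i)$, and

$$\eta=\sum_ip_i(1-\alpha_i)(1-\beta_i),\qquad w_j(i)=\sqrt{P_{A|j}(i)P_{B|j}(i)}.$$

Define $\alpha',\beta',\eta',w'$ in the same way from $(G,K)$. The vector $w_j$ consists of diagonal coordinates of $\sqrt{P_{A|j}\otimes P_{B|j}}$. Squared Hellinger distance is subadditive over products, so

$$\sum_{i,j}p_ip_j\|w_i-w_j\|^2\le2J(A,B),\qquad \sum_{i,j}p_ip_j\|w'_i-w'_j\|^2\le2J(G,K).\tag{1}$$

*A bound using the hypotheses.* By Cauchy–Schwarz, the variance identity, and (1),

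$$\sum_i\Pr(A=i)\Pr(B=i)\ge\Big\|\sum_jp_jw_j\Big\|^2\ge\sum_jp_j\|w_j\|^2-J(A,B).$$

We have $\|w_j\|^2\ge\alpha_j\beta_j$ and $\Pr(A=Y)+\Pr(B=Y)-1=\sum_jp_j\alpha_j\beta_j-\eta$. Hence

$$E\le J(A,B)-\eta.\tag{2}$$

*A bound using the proxies.* Since $\Pr(A=i)\Pr(B=i)\ge p_i^2\alpha_i\beta_i$,

$$E\le\Psi(\alpha,\beta):=\sum_ip_i(\alpha_i+\beta_i-1-p_i\alpha_i\beta_i).$$

The partial derivatives of $\Psi$ in $\alpha_i$ and $\beta_i$ lie in $[0,p_i]$, and those of $\eta$ lie in $[-p_i,0]$. Also $\sum_ip_i[(\alpha_i-\alpha_i')_++(\beta_i-\beta'_i)_+]\le\xi$. It follows that $\eta'\le\eta+\xi$ and

$$E\le\xi+\Psi(\alpha',\beta')=\xi+\sum_{i\ne j}p_ip_jw'_i(i)^2-\eta'.$$

For $i\ne j$ we have $w'_i(i)^2\le(1+\theta)w'_j(i)^2+(2/\theta)\|w'_i-w'_j\|^2$. For each $j$ we have $\sum_{i\ne j}w'_j(i)^2\le(1-\alpha'_j)(1-\beta'_j)$. Let $m_j=\max_{i\ne j}p_i$, with an empty maximum equal to zero. Using (1),

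$$E\le\xi+\frac4\theta J(G,K)+\Lambda,\qquad \Lambda=\sum_jp_j\big[(1+\theta)m_j-1\big](1-\alpha'_j)(1-\beta'_j).\tag{3}$$

*Combining the bounds.* Let $j^*$ maximize $p_j$ and put $q=1-p_{j^*}$. The term $j^*$ of $\Lambda$ is nonpositive because $m_{j^*}\le1/2$. In every other term, the square bracket is at most $\theta-q$. So $\Lambda\le q(\theta-q)_+\le\theta^2/4$, which gives the first bound in the minimum.

We also have $\Lambda\le\theta\eta'\le\theta\eta+\xi$. Adding $\theta$ times (2) to (3) cancels $\eta$ and gives

$$(1+\theta)E\le2\xi+\frac4\theta J(G,K)+\theta J(A,B).$$

The right side is nonnegative, so it also bounds $E$. ∎

**Lemma 3.** *Let $\mathbb D$ have a known marginal with finite support $U$. Let $\mathcal A$ be a finite set of functions $U\to\mathcal Y\cup\{\star\}$ and $\mathcal G$ a finite set of functions $U\to\mathcal Y$. Fix $\psi:\mathcal A\to[0,1]$ and $\theta\in(0,1]$. There is an algorithm which maps $n$ examples from $\mathbb D$ to a distribution $\mathbb Q$ over $\mathcal A$ such that, for each fixed $a,b\in\mathcal A$ and $g,k\in\mathcal G$, with probability at least $1-2\delta$,*

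$$\mathrm{dis}_{\mathbb D}(\mathbb Q,b)+\mathbf E_{\mathbb Q}\psi\le\mathbf R_{\mathbb D}(a)+\psi(a)+\mathbf R_{\mathbb D}(b)+2\xi_{\mathbb D}(a,g)+2\xi_{\mathbb D}(b,k)+\rho_n,$$

*where*

$$\rho_n=\frac1n+\frac{16\ln(|\mathcal G|/\delta)}{\theta n}+\min\Big\{\frac{\theta^2}4,\ \frac{4\theta\ln(|\mathcal A|/\delta)}n\Big\}.$$

*Proof.* Merge all labels that no member of $\mathcal A$ uses. This changes no term and leaves finitely many labels. Take $(c_0,c_1)=(\theta^2/4,0)$ or $(0,4\theta)$, according to which term of the minimum is smaller.

*A one-round game.* Fix strictly positive distributions $\pi_1$ on $\mathcal G^2$ and $\pi_2$ on $\mathcal A^2$. A *move* consists of a distribution $\mathbb Q$ over $\mathcal A$ and strictly positive updated distributions $\pi_e^+(\cdot\mid x,i)$, for $e\in\{1,2\}$, each point $x$, and each label $i$. A *scenario* consists of a labeling $y$ of $U$ and pairs $z_1=(g,k)$ and $z_2=(a,b)$.

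Evaluating all terms with $X\sim\mathbb D_X$ and $Y=y(X)$, set

$$\Gamma_e=1-\mathbf E\sqrt{\pi_e(z_e)/\pi_e^+(z_e\mid X,Y)},$$

$$F=\mathrm{dis}(\mathbb Q,b)+\mathbf E_{\mathbb Q}\psi-\mathbf R(a)-\psi(a)-\mathbf R(b)-2\xi(a,g)-2\xi(b,k)-c_0-\frac{16}\theta\Gamma_1-c_1\Gamma_2 .$$

We claim that some move has $F\le1/n$ in all scenarios. There are finitely many scenarios, and $F$ is continuous and convex in the move. By Sion's minimax theorem, it suffices to show that $\inf_{\text{moves}}\mathbf E_\mu F\le0$ for every distribution $\mu$ over scenarios.

Let $\mathbb Q$ be the law of $a$ under $\mu$, so the two terms involving $\psi$ cancel in expectation. Let $\pi_e^+(\cdot\mid x,i)$ approach $\mu_{e,x,i}$, the law of $z_e$ given $y(x)=i$. Fix $x$, write $p_i=\mu(y(x)=i)$, and let $J_x$ denote $J$ with $Y=y(x)$. In the limit, the contribution of $x$ to $\mathbf E_\mu\Gamma_e$ is

$$1-\sum_ip_i\big\langle\sqrt{\pi_e},\sqrt{\mu_{e,x,i}}\big\rangle=\frac12\sum_ip_i\big\|\sqrt{\pi_e}-\sqrt{\mu_{e,x,i}}\big\|^2\ge\frac14J_x(z_e).$$

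The inequality holds because the mean minimizes expected squared distance.

The contribution of $x$ to $\mathbf E_\mu[\mathrm{dis}(\mathbb Q,b)-\mathbf R(a)-\mathbf R(b)]$ is exactly the quantity $E$ of Lemma 2 for the labels $(y(x),a(x),b(x),g(x),k(x))$. That lemma, with $J_x(g(x),k(x))\le J_x(z_1)$ and $J_x(a(x),b(x))\le J_x(z_2)$, proves the claim.

Now average the scenarios over labelings with $y(x)\sim\mathbb D(\cdot\mid x)$. The same move satisfies $F\le1/n$ for all $a,b,g,k$ when the terms are evaluated under $\mathbb D$.

*The algorithm.* Start with uniform $\pi_{1,1}$ and $\pi_{2,1}$. In round $t$, play the move above for $(\pi_{1,t},\pi_{2,t})$ and call its predictor $\mathbb Q_t$. Observe $(X_t,Y_t)$ and set $\pi_{e,t+1}=\pi^+_{e,t}(\cdot\mid X_t,Y_t)$. Return the average of the $\mathbb Q_t$.

Fix $z_1,z_2$, and let $\Gamma_{e,t}$ be evaluated under $\mathbb D$. Since $1-\Gamma\le\exp(-\Gamma)$, the process

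$$\sqrt{\pi_{e,1}(z_e)/\pi_{e,t+1}(z_e)}\ \exp\Big(\sum_{s\le t}\Gamma_{e,s}\Big)$$

is a nonnegative supermartingale starting at one. By Markov's inequality and $\pi_{e,n+1}\le1$, with probability at least $1-2\delta$,

$$\sum_t\Gamma_{1,t}\le\ln(|\mathcal G|/\delta),\qquad\sum_t\Gamma_{2,t}\le\ln(|\mathcal A|/\delta).$$

Averaging $F\le1/n$ over the rounds finishes the proof. ∎

#### A.1.3 Proof

Fix $h^*,f^*\in\mathcal H$ within $\varepsilon$ of the infimum over $h$ in $\mathbf B$ and the infimum in $\lambda$, respectively. Apply Lemma 1 and condition on its success for both. Let $a,b$ be their truncations and $g,k$ their proxies.

*Passing to a finite support.* Let $S$ be the empirical distribution of $n'+u$ fresh source examples, of which only $n'$ have visible labels. Let $T$ be the empirical distribution of the target points. The classes $\{x\mapsto1[h_0(x)\ne h(x)]:h\in\mathcal H\}$ have VC dimension at most $d_G$. By the VC uniform convergence theorem and Hoeffding's inequality, the following hold with probability $1-O(\delta)$.

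1. For $h_0\in\{h^*,f^*\}$ and all $h\in\mathcal H$, the empirical and true values of $\mathrm{dis}(h_0,h)$ differ by at most $\varepsilon$ on each domain.
2. Each of $\mathbf R(a)$, $\mathbf R(b)$, $\xi(a,g)$, and $\xi(b,k)$ differs by at most $\varepsilon$ between $S$ and $\mathbb S$.

The learner can simulate $n'$ independent draws from $S$. It draws $n'$ independent uniform indices and arranges the sample so that visible examples occupy the distinct drawn positions. The arranged sample is i.i.d. and independent of the indices.

With known marginals and $d_G\le d_N/\varepsilon$, the learner draws the unlabeled points itself. With known marginals and $d_G>d_N/\varepsilon$, it takes $T=\mathbb T_X$ and lets $S$ be $\mathbb S$ conditioned on a finite set of points of mass at least $1-\varepsilon$. Both properties then hold deterministically, and draws from $S$ are obtained by rejection.

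*Applying Lemma 3.* Let $U$ be the support of $S_X$, and let $\mathcal A$ be the finite set of truncations restricted to $U$. For each element of $\mathcal A$, choose a representative in $\mathcal H$ whose divergence $\mathbf d_{h\Delta\mathcal H}$ between $S$ and $T$ is within $\varepsilon$ of the infimum over its representatives. Let $\psi$ be that divergence. By property 1, $\psi(a)\le\mathbf d_{h^*\Delta\mathcal H}+3\varepsilon$.

Run Lemma 3 with $\mathbb D=S$, and view its output as a Gibbs predictor over the representatives. Truncation can only increase disagreement, so

$$\begin{aligned}\mathbf R_{\mathbb T}(\mathbb Q)&\le\mathbf R_{\mathbb T}(f^*)+\mathrm{dis}_T(\mathbb Q,f^*)+\varepsilon\\&\le\mathbf R_{\mathbb T}(f^*)+\mathrm{dis}_S(\mathbb Q,f^*)+\mathbf E_{\mathbb Q}\psi+\varepsilon\\&\le\mathbf R_{\mathbb T}(f^*)+\mathbf R_S(a)+\psi(a)+\mathbf R_S(b)+O(\varepsilon)+\rho_{n'}\\&\le\mathbf B+O(\varepsilon)+\rho_{n'}.\end{aligned}$$

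*Choosing $\theta$.* If $d_G>d_N/\varepsilon$, take $\theta=\sqrt\varepsilon$. Then $\rho_{n'}\le\varepsilon$ for some $n'=\widetilde O(d_N/\varepsilon^{3/2})$.

Otherwise, note that a truncation is determined by which of the at most $\ell|U|$ listed pairs $(x,y)$ lie on the graph of $h$. These graphs have VC dimension $d_G$. Sauer's lemma gives $\ln|\mathcal A|\le d_G\ln(\ell|U|+1)=\widetilde O(d_G)$, where the last step uses $d_G\le d_N/\varepsilon$. Taking $\theta=\sqrt{d_N/d_G}$ gives $\rho_{n'}\le\varepsilon$ for some $n'=\widetilde O(\sqrt{d_Nd_G}/\varepsilon)$.

Rescaling $\varepsilon$ and $\delta$ proves the main statement. For $\overline{\mathbf B}$, choose $h^*$ to nearly minimize source risk, set $\psi=0$, and use $\mathrm{dis}_{\mathbb T}(\mathbb Q,f^*)\le\mathrm{dis}_S(\mathbb Q,f^*)+\mathbf d_{\mathcal H\Delta\mathcal H}+\varepsilon$. ∎

### A.2 Theorem 2

From here on, labels written $\langle\cdot\rangle$ are new labels, distinct from each other and from $0$ and $1$.

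**Lemma 4.** *Fix a prior over finitely many adaptation problems. Suppose the law of a labeled source example is bounded above by one fixed measure of mass at most $K$, and likewise for a target point. If each fixed Gibbs predictor succeeds on prior mass at most $\sigma$, then every algorithm succeeds with average probability at most $\sigma K^{n+u+m}$.*

*Proof.* Reveal all source labels and bound the law of the data by the product of the fixed measures. This product does not depend on the problem, so we may integrate over the prior first. ∎

*Proof of Theorem 2.* Let $\mathcal X=\bigcup_M\{0,1\}^M$. For $i\in[M]$, let $h_{M,i}(z)=0$ if $z\in\{0,1\}^M$ and $z_i=1$, and let $h_{M,i}(z)=\langle M,i\rangle$ otherwise. A two-dimensional pseudo-cube would contain a bracketed label, and the slice through that label would have only one member. Hence $d_{DS}=1$.

Fix $M$. Let $P_i^\rho$ set $z_i=1$ and draw the other bits independently with mean $\rho$. Take $\rho=1/500$, define $\beta$ by $\beta/(1-\beta)=\rho-2\rho^2$, and put $\mu=4(1-\beta)\rho(1-\rho)$. Problem $i$ is labeled by $h_{M,i}$ and has marginals

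$$\mathbb S_X=\beta\delta_{\mathbf 1}+(1-\beta)P_i^\rho,\qquad\mathbb T_X=\mu P_i^{1/2}+(1-\mu)\delta_{\mathbf 0}.$$

For distinct $i,j,k$, the pair $(h_{M,i},h_{M,j})$ agrees with probability $\beta+(1-\beta)\rho=\mu/2$ on both domains. The pair $(h_{M,j},h_{M,k})$ agrees with probability $\beta+(1-\beta)\rho^2=\mu/4$ on both. All other distinct pairs never agree on these supports. Thus $\overline{\mathbf B}=0$.

Say a predictor succeeds if it outputs $\langle M,i\rangle$ at $\mathbf 0$ with probability at least $\rho$. Lemma 4 applies with $K=1/\rho$ and $\sigma=1/(\rho M)$, so the success probability tends to zero as $M$ grows. Without success, the target risk is at least $(1-\mu)(1-\rho)\ge1-5\rho=0.99$. ∎

### A.3 Theorem 4

*Proof of (a).* Take a pseudo-cube of dimension $k\ge2$, and draw the labeling uniformly from a slice through its first point. Let $\mathbb S=\mathbb T$ spread mass $8\varepsilon$ uniformly over the other $k-1$ points and put the rest on the first point. Then $\overline{\mathbf B}=0$.

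If $n\le(k-1)/(16\varepsilon)$, each of the $k-1$ points is unseen with probability at least $1/2$. Given all other labels, its label is uniform over at least two values. The error on these points thus has mean at least $2\varepsilon$ and is at most $8\varepsilon$. It exceeds $\varepsilon$ with probability at least $1/7$. ∎

*Proof of (b).* Put $s=\lfloor(k-1)/40\rfloor$, $\kappa=10^{-5}$, and $\alpha=6400\varepsilon$. From a graph-shattered set with labeling $y_0$, take a point $x_0$ and a set $V$ consisting of $s$ groups of 40 other points.

Let $A$ contain one uniformly random point from each group. For each such $A$, fix $h_A\in\mathcal H$ that agrees with $y_0$ on $A\cup\{x_0\}$ and nowhere else in $V$. For a labeling $y$ of $V$, define

$$W(A,y)=\{x\in V\setminus A:h_A(x)=y(x)\}.$$

*Case 1: some $y$ has $\Pr(|W(A,y)|\ge s/20)\ge e^{-\kappa s}$.* Use the subclass of all $h_A$, and condition the prior on this event. Let $\mathbb S=\mathbb T$ be labeled by $h_A$, with mass $\alpha$ uniform on $A$, mass $\alpha$ uniform on $W=W(A,y)$, and the rest on $x_0$. Then $\overline{\mathbf B}=0$. Outside $x_0$, only $80s$ labeled pairs can occur, each with probability at most $20\alpha/s$. So we may take $K=1+1600\alpha$.

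For a fixed predictor, let $Z\subseteq V$ be the set where it predicts $y_0$ with probability below $1/2$. Risk at most $\varepsilon$ forces $|A\cap Z|\le s/3200$ and $|W\setminus Z|\le|W|/3200$. The latter gives $|Z|\ge s/40$.

Before conditioning, $|A\cap Z|$ is then a sum of independent indicators with mean at least $s/1600$. By the Chernoff bound, we may take $\sigma=e^{\kappa s}e^{-s/12800}\le e^{-\kappa s}$.

*Case 2: no such $y$ exists.* For independent $A,A'$, the agreement set of $h_A$ and $h_{A'}$ in $V$ is $(A\cap A')\cup W(A,h_{A'})$. The Chernoff bound gives $\Pr(|A\cap A'|\ge s/20)\le e^{-s/120}$. Conditioning on $A'$ handles the second set. So the agreement set has size at least $s/10$ with probability at most $2e^{-\kappa s}$.

By a union bound, there are $M=\lfloor e^{\kappa s/2}\rfloor$ hypotheses $h_{A_1},\dots,h_{A_M}$ that pairwise agree on fewer than $s/10$ points of $V$. Use these as the subclass.

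Problem $i$ is labeled by $h_{A_i}$. Its source spreads mass $\alpha$ uniformly on $A_i$, its target spreads mass $\alpha$ uniformly on $V$, and both put the rest on $x_0$. All pairwise disagreements lie in $[0.9\alpha,\alpha]$ on both domains, so $\overline{\mathbf B}\le0.1\alpha$. Since $0.1\alpha+\varepsilon<0.45\alpha$, the triangle inequality shows that a predictor succeeds on at most one problem. We may take $\sigma=1/M$ and $K=1+40\alpha$.

In both cases $\sigma\le e^{-\Omega(k)}$ for $k\ge k_0$, and $K=1+O(\varepsilon)$. Lemma 4 gives $n+u+m=\Omega(k/\varepsilon)$. ∎

### A.4 Theorem 5

#### A.4.1 A Reduction

The next lemma builds adaptation problems on which the benchmark leaves no slack.

**Lemma 5.** *For $\omega$ in a finite set $\Omega$, let $\mathbb D_\omega$ be a labeled distribution on a finite set $\mathcal X_0$, and let $h_\omega,f_\omega$ be functions on $\mathcal X_0$. Let $t_\omega$ be a function on a disjoint finite set $\mathcal X_1$, which carries a measure $\nu$ of mass at most one. Suppose some $\zeta\in[0,1]$ satisfies*

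$$\mathrm{dis}_{\mathbb D_\omega}(h_{\omega'},f_{\omega''})\ge\zeta+\mathrm{dis}_\nu(t_{\omega'},t_{\omega''})\quad\text{for all }\omega,\omega',\omega''.\tag{4}$$

*Then there are a class of at most $5|\Omega|$ hypotheses and problems $(\mathbb S_\omega,\mathbb T_{\omega,l})$, $l\in[4]$, with a common target marginal, such that for every $\omega$ and $\mathbb Q$, some $l$ satisfies*

$$25\big(\mathbf R_{\mathbb T_{\omega,l}}(\mathbb Q)-\overline{\mathbf B}\big)\ge\mathrm{dis}_\nu(\mathbb Q,t_\omega)+\zeta-\mathbf R_{\mathbb D_\omega}(h_\omega)-\mathbf R_{\mathbb D_\omega}(f_\omega).\tag{5}$$

*Each $\mathbb S_\omega$ is a fixed mixture of $\mathbb D_\omega$ with a distribution that does not depend on $\omega$.*

*Proof.* Add one point for each $P\subseteq[4]$ with $|P|\le2$. The class consists of the following hypotheses.

| | on $\mathcal X_0$ | on $\mathcal X_1$ | at $P$ |
|---|---|---|---|
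| $H_\omega$ | $h_\omega$ | $t_\omega$ | $0$ |
| $F_{\omega,l}$ | $f_\omega$ | $t_\omega$ | $1[l\in P]$ |

Measure mass in units of $1/25$. The source consists of one unit of $\mathbb D_\omega$ and six units on each singleton, with the singletons labeled $0$. The target marginal consists of $\nu$, four units on each pair, and the remainder on $\emptyset$. The hypothesis $F_{\omega,l}$ labels $\mathbb T_{\omega,l}$.

Consider target disagreement minus source disagreement. For an $H$ and an $F$, the added points contribute $12-6$, so by (4) the total lies in $[5,6-\zeta]$. For two $F$'s with different $l$, they contribute $16-12$, so the total lies in $[3,5]$. For all other pairs it lies in $[-1,1]$. Using $H_\omega$ for the source risk and $F_{\omega,l}$ for $\lambda$,

$$25\,\overline{\mathbf B}\le\mathbf R_{\mathbb D_\omega}(h_\omega)+(6-\zeta)+(\mathbf R_{\mathbb D_\omega}(f_\omega)+6).$$

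Each pair $P$ has label $1$ for exactly two values of $l$. Averaged over $l$, every predictor therefore errs on at least 12 of the 24 units carried by pairs. Adding its error on $\mathcal X_1$ proves (5). ∎

The data do not depend on $l$. So for a uniformly random $l$, (5) holds with conditional probability at least $1/4$. Examples from $\mathbb S_\omega$ can be simulated from examples of $\mathbb D_\omega$, so below we give the algorithm the latter.

As a special case, take one point labeled $0$, with $h=1$, $f=0$, $\nu=0$, and $\zeta=1$. The three terms of $\overline{\mathbf B}$ are $1/25$, $5/25$, and $6/25$, and every predictor has target risk at least $12/25$ for some $l$. This proves the claim about coefficients in Section 2.2.

#### A.4.2 Proof of (a)

Brukhim et al. (2022, Thm. 2) construct a class with Natarajan dimension one and infinite DS dimension. Take a $k_{DS}$-dimensional pseudo-cube from it. Its domain has $k_{DS}$ points, so $d_G\le k_{DS}$, and Thm. 4(a) gives the term $k_{DS}/\varepsilon$. It remains to obtain the other term, since we may use the harder of the two classes.

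*Construction.* Put $d=\lfloor(k_N-2)/2\rfloor$ and $\Delta=1000\varepsilon$. Let $r\ge1$ satisfy $r^2\Delta\le1/100$, and set $p=r\Delta$ and $M=\lceil p^{-10r^2}\rceil$. Note that $\Delta\le p\le1/100$. The parameter $\omega$ has components $\omega_i=(s_i,j_i)\in\{0,1\}\times[M]$ for $i\in[d]$.

A point of $\mathcal X_0$ consists of a uniform block $i\in[d]$, a fair bit $z$, and bits $v_{s,j}$ indexed by $\{0,1\}\times[M]$. Given $z$, these bits are independent, and $v_{s,j}$ has mean $p+\Delta(z\oplus s)$. Under $\mathbb D_\omega$ the label is $v_{\omega_i}$. The marginal does not depend on $\omega$. Define

$$h_\omega=\begin{cases}z\oplus s_i&\text{if }v_{\omega_i}=z\oplus s_i,\\\langle\mathsf h,\omega_i\rangle&\text{otherwise,}\end{cases}\qquad f_\omega=\begin{cases}0&\text{if }v_{\omega_i}=0,\\\langle\mathsf f,\omega_i\rangle&\text{otherwise.}\end{cases}$$

Their risks under $\mathbb D_\omega$ are $(1-\Delta)/2$ and $p+\Delta/2$, which sum to $1/2+p$.

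The functions $h_{\omega'}$ and $f_{\omega''}$ can agree only on the label $0$. Within block $i$, they do so with probability

$$\tfrac12(1-p)\big(1-p\,1[\omega'_i\ne\omega''_i]-\Delta\,1[s'_i\ne s''_i]\big).$$

Give $\mathcal X_1$ two points for each block. The first has mass $(1-p)p/(2d)$ and $t_\omega=\langle\omega_i\rangle$. The second has mass $(1-p)\Delta/(2d)$ and $t_\omega=s_i$. Then (4) holds with equality for $\zeta=(1+p)/2$.

Let $\phi_1$ and $\phi_2$ be the accuracies of $\mathbb Q$ on the first and second points, averaged over blocks. The right side of (5) is at least

$$\tfrac12\big[(1-p)\Delta(1-\phi_2)-p^2-p\phi_1\big].$$

If $\phi_1\le1/(100r)$ and $\phi_2\le0.9$, this exceeds $\Delta/40=25\varepsilon$.

*Few labels do not reveal $\omega$.* Draw $\omega$ uniformly and suppose $n\le dr/(100\Delta)$. Fix a block $i$ and reveal the parameters of all other blocks. On the examples in block $i$, let $\mathbf z$ and $\mathbf y$ be the vectors of bits $z$ and of labels. Call the vector of values of $v_{s,j}$ on these examples *column* $(s,j)$.

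Condition on $s_i=s$. Let $q$ be the probability, given $\mathbf z$, that a fresh column of type $s$ equals $\mathbf y$. Let $N$ count the columns of type $s$ that equal $\mathbf y$. Put

$$\tau=\mathbf E\min\{1,(Mq)^{-1/2}\}.$$

With $\gamma=1/\ln(1/p)\le1/2$, we have $\tau\le M^{-\gamma}\mathbf Eq^{-\gamma}$. An example in the block whose label has mean $\rho\in[p,2p]$ contributes a factor $\rho^{1-\gamma}+(1-\rho)^{1-\gamma}\le1+6p$ to this expectation. Each example falls in the block with probability $1/d$, so

$$\tau\le e^{-10r^2}(1+6p/d)^n\le e^{-9r^2}\le1/(1000r).$$

The posterior of $\omega_i$ is uniform over all columns equal to $\mathbf y$. Given $(\mathbf z,\mathbf y,\omega_i)$, the count $N-1$ is $\mathrm{Bin}(M-1,q)$, so $1/N$ has conditional mean at most $\min\{1,1/(Mq)\}$. Hence $\omega_i$ is guessed with probability at most $1/(1000r)$. Averaging over blocks gives $\mathbf E\phi_1\le1/(1000r)$.

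To bound $\phi_2$, compare the data with a reference law in which $\mathbf y$ is a fresh column of type $s$. The true law given $s_i=s$ has density $N/(Mq)$ with respect to this reference. The pair $(\mathbf z,\mathbf y)$ has the same law under both.

Under the reference, given $(\mathbf z,\mathbf y)$, we have $N\sim\mathrm{Bin}(M,q)$. The density thus has conditional mean one and variance at most $1/(Mq)$. It follows that the total variation distance between the two laws is at most $\tau$.

The reference laws for $s=0$ and $s=1$ have KL-divergence at most $(n/d)\cdot2\Delta^2/p\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. The true laws are therefore within $0.102$, which gives $\mathbf E\phi_2\le0.56$.

By Markov's inequality, $\phi_1\le1/(100r)$ and $\phi_2\le0.9$ both hold with probability at least $1-0.1-0.63>1/4$. The algorithm therefore misses the benchmark by more than $\varepsilon$ with probability at least $1/16$.

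*Dimensions.* Project any pseudo-cube of the class onto its source and target points in block $i$. If a bracketed label appears, the slice through it has at most two members, since that label fixes $\omega_i$. Otherwise, each member is determined by $s_i$ and by whether it is an $H$ or an $F$, so there are at most four members. In either case the projection has dimension at most two.

The points added in Lemma 5 carry only five patterns, so they contribute at most two further coordinates. Thus $d_N\le d_{DS}\le2d+2\le k_N$.

Finally, $d_G\le\log_2(5(2M)^d)\le C_0\,dr^2\ln(1/\varepsilon)$ for an absolute constant $C_0$. Choose

$$r^2=\min\Big\{\frac{k_G}{C_0\,d\ln(1/\varepsilon)},\ \frac1{100\Delta}\Big\}.$$

If $r\ge1$, the requirement $n>dr/(100\Delta)$ is the desired bound. If $r<1$, the desired term is $O(k_N/\varepsilon)$ and is already covered by $k_{DS}/\varepsilon$. ∎

#### A.4.3 Proof of (b)

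Let $M=2^{k_G-3}$, $\Omega=[M]$, and $\Delta=400\varepsilon$. A point of $\mathcal X_0$ is $(e,z)\in\{0,1\}\times\{0,1\}^M$ and has label $0$. Under $\mathbb D_\omega$, all bits are independent and fair, except that $z_\omega$ has mean $1/2-\Delta$.

Let $h_\omega=\langle\omega\rangle$ when $e=0$ and $z_\omega=1$, and let $h_\omega=0$ otherwise. Define $f_\omega$ in the same way with $e=1$. Then

$$\mathrm{dis}_{\mathbb D_\omega}(h_{\omega'},f_{\omega''})=\tfrac12-\tfrac\Delta2\big(1[\omega'=\omega]+1[\omega''=\omega]\big)\ge\tfrac12-\Delta+\tfrac\Delta21[\omega'\ne\omega''].$$

Let $\mathcal X_1$ be one point of mass $\Delta/2$ with $t_\omega=\langle\omega\rangle$. Condition (4) holds with $\zeta=1/2-\Delta$, which is also the sum of the two risks in (5). If $\phi$ is the accuracy of $\mathbb Q$ on this point, (5) gives excess risk at least $\Delta(1-\phi)/50$.

Each $\mathbb D_\omega$ has KL-divergence at most $4\Delta^2$ from the distribution in which all bits are fair. Draw $\omega$ uniformly and suppose $n+u\le\ln M/(16\Delta^2)$. Fano's inequality gives $\mathbf E\phi\le1/4+\ln2/\ln M\le1/2$. So $\phi\le3/4$ with probability at least $1/3$, and the excess risk is at least $2\varepsilon$ with probability at least $1/12$.

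The class has at most $5M$ members, so $d_G\le k_G$. A slice of a pseudo-cube through a bracketed label has at most five members, as does a pseudo-cube with no bracketed label. Hence $d_{DS}\le3$. ∎
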